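# The minimax regret of feature allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret, under logarithmic loss, of predicting the features of $n$ objects when the features are unlabelled and occur independently with unknown frequencies summing to at most $\gamma$. With $L=\log(\gamma/\sqrt n)$, the worst-case and expected regrets are both of order $(\gamma n)^{1/3}$ for $L\le1$, $\sqrt nL^{3/2}$ for $1<L\le n$, and $nL$ for $L>n$. Inside the last two ranges, the leading constants are $1/3$ and $1/2$. Thus the regret per object vanishes exactly when $\log\gamma=o(n^{1/3})$. A single mixture of priors with a Poisson number of features attains the optimal order for all $n$ and $\gamma$, whereas every mixture of the standard Indian buffet processes has regret at least linear in $n$.

## 1 Introduction

In this paper, we determine how well a feature allocation can be predicted without knowledge of the feature frequencies. Objects arrive one at a time, and a forecaster assigns probabilities to which existing features the next object has and how many new ones it brings. The usual forecasters are the Indian buffet process (IBP) and its generalizations [12, 15, 20]. Their prediction rules are well understood [7], and frequentist guarantees exist for particular quantities such as the missing mass [5]. To our knowledge, the best achievable regret for predicting the allocation itself has not been determined.

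The closest earlier work concerns partitions, in which each object has exactly one feature. Orlitsky, Santhanam and Zhang [16] placed the regret between the orders $n^{1/3}$ and $n^{1/2}$, and Acharya et al. [1, 2] showed that it is $n^{1/3}$ up to logarithmic factors. The Dirichlet and Pitman–Yor forecasters were examined in [18]. With $\gamma$ features per object, the counting argument of [16] gives sublinear regret when $\gamma=o(n)$, and an analogue of the cube-root law would reach only $\gamma=o(n^2)$. Estimation of a collection of frequencies under the Wasserstein loss is studied in [21, 23].

We find the order of the regret for all $n$ and $\gamma\ge1$, and its leading constant in two ranges. The cube-root law stops at $\gamma=\sqrt n$. Beyond that point the regret grows only polylogarithmically in $\gamma$, so it remains sublinear with $\exp(o(n^{1/3}))$ features per object.

### 1.1 Frequency models and regret

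A feature allocation $Z$ of $n$ objects is a finite multiset of nonempty subsets of $[n]$. Equivalently, it is a binary matrix with $n$ rows, up to column order and zero columns.

**Definition 1 (Frequency model and minimax regret).** For a summable sequence $p=(p_i)$ in $[0,1]$, let $P_p$ be the law of $Z$ when each object has feature $i$ with probability $p_i$, independently over objects and features [9]. For $\gamma\ge1$, let $\mathcal P_\gamma=\{p:\sum_ip_i\le\gamma\}$. The worst-case and expected minimax regrets are
$$R(n,\gamma)=\inf_Q\sup_{p\in\mathcal P_\gamma}\sup_Z\log\frac{P_p(Z)}{Q(Z)},\qquad \bar R(n,\gamma)=\inf_Q\sup_{p\in\mathcal P_\gamma}\mathrm{KL}(P_p\,\|\,Q),$$
where $Q$ ranges over all laws of $Z$.

By the chain rule, $Q$ is a sequential forecaster with cumulative loss $-\log Q(Z)$. Clearly $\bar R\le R$.

Let $\varphi_k$ be the number of features held by exactly $k$ objects. We call $\varphi=(\varphi_1,\dots,\varphi_n)$ the *profile* and write $T=\sum_kk\varphi_k$. Given their sizes, the subsets in $Z$ are independent and uniform, so the law of $Z$ given $\varphi$ does not depend on $p$. Likelihood ratios can therefore be computed on profiles, and Shtarkov's identity [19] reads
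$$R(n,\gamma)=\log\sum_\varphi\sup_{p\in\mathcal P_\gamma}P_p(\varphi).\tag{1.1}$$

**Definition 2 (Poisson prior).** Let $\nu$ be a measure on $[0,1]$ with $\int\theta\,d\nu<\infty$. Let $Q_\nu$ be the law of $Z$ when $p$ is a Poisson process with intensity $\nu$.

If $\nu$ is finite, this prior draws a Poisson number of features with i.i.d. frequencies. This is the hierarchical representation given by Ohn [15] for the convergent IBP, in which $\nu$ is a multiple of a beta law. By the marking theorem, the $\varphi_k$ are independent Poisson variables under $Q_\nu$, with means
$$\lambda_k(\nu)=\int b_k\,d\nu,\qquad b_k(\theta)=\binom nk\theta^k(1-\theta)^{n-k}.$$

### 1.2 Organization

Section 2 states the main theorems and compares them with the performance of the IBPs. Section 3 presents the underlying upper and lower bounds. Section 4 uses these bounds to construct a universal prior and deduce the main theorems. Section 5 proves the bounds, and Section 6 lists what remains open.

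### 1.3 Notation

We write $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Let $P^*(\varphi)=\sup_pP_p(\varphi)$, with the supremum over all summable $p$. Put $L=\log(\gamma/\sqrt n)$ and
$$\Psi(n,\gamma)=\begin{cases}(\gamma n)^{1/3},&L\le1,\\ \sqrt n\,L^{3/2},&1<L\le n,\\ nL,&L>n,\end{cases}\qquad \Delta(n,\gamma)=\begin{cases}(\gamma n)^{1/3},&L\le1,\\ \sqrt n\,L,&L>1.\end{cases}$$
We have $\log(2\gamma n)\le C\Delta$, $\Delta\le\Psi\le C(\gamma n)^{1/3}$, and $\Psi(n,\gamma')\le C\Psi(n,\gamma)$ for $1\le\gamma'\le5\gamma$.

We identify a frequency with its coordinate $t\in[0,\pi\sqrt n]$ through
$$\theta(t)=\sin^2\frac{t}{2\sqrt n},\qquad \theta'(t)=\sqrt{\frac{\theta(1-\theta)}n},\qquad \frac{t^2}{\pi^2n}\le\theta(t)\le\frac{t^2}{4n}.$$
Let $f_k(t)=b_k(\theta(t))$, and define $\tau_k$ by $\theta(\tau_k)=k/n$. The Hellinger affinity is
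$$\sum_{k=0}^n\sqrt{f_k(t)f_k(t')}=\cos^n\frac{t-t'}{2\sqrt n}.\tag{1.2}$$
The KL divergence is at least $-2$ times the logarithm of the affinity. Chernoff's bound therefore gives
$$\Pr(|\tau_\kappa-t|\ge u)\le2e^{-u^2/4}\qquad\text{for }\kappa\sim\mathrm{Binomial}(n,\theta(t)).\tag{1.3}$$

## 2 Properties of the minimax regret

### 2.1 Order and leading constant

The following two theorems are proved in Section 4.

**Theorem 2.1.** *For all $n\ge1$ and $\gamma\ge1$,*
$$c\,\Psi(n,\gamma)\le\bar R(n,\gamma)\le R(n,\gamma)\le C\,\Psi(n,\gamma).$$
*In particular, as $n\to\infty$, either regret is $o(n)$ if and only if $\log\gamma=o(n^{1/3})$.*

**Theorem 2.2.** *Let $n\to\infty$.*

*(a) If $L\to\infty$ and $L/n\to0$, then $\bar R\sim R\sim\frac13\sqrt n\,L^{3/2}$.*

*(b) If $L/n\to\infty$, then $\bar R\sim R\sim\frac12nL$.*

### 2.2 Comparison with the Indian buffet processes

The one-, two- and three-parameter IBPs and the convergent IBP are all laws $Q_\nu$ with
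$$\nu(d\theta)=a\,\theta^{\alpha-1}(1-\theta)^{\beta-1}d\theta,\qquad a>0,\quad\alpha>-1,\quad\beta>0.\tag{2.1}$$
No hyperprior brings this family close to the minimax regret.

**Proposition 2.3.** *For all large $n$, there is $p\in\mathcal P_1$ such that $\mathrm{KL}(P_p\|Q)\ge cn$ for every mixture $Q$ of the laws (2.1).*

*Proof.* Let $p$ have $\lfloor n/3\rfloor$ entries equal to $1/n$ and equally many equal to $2/n$. In probability,
$$\varphi_k/n\to x_k:=\frac{e^{-1}+2^ke^{-2}}{3\,k!}.$$
For a positive vector $y$, put $r_k(y)=(k+1)y_{k+1}/y_k$ and $F(y)=(r_1+r_3)/(2r_2)$. Since $r_k(x)=(e+2^{k+1})/(e+2^k)$, direct evaluation gives $F(x)<1$. Under (2.1), for $k\le3$,
$$r_k(\lambda(\nu))=\frac{(n-k)(k+\alpha)}{n-k-1+\beta}=\frac{n(k+\alpha)}{n+\beta}\bigl(1+O(1/n)\bigr)$$
uniformly in the parameters. Hence $F(\lambda(\nu)/n)=1+O(1/n)$.

By continuity, there is $\varepsilon>0$ such that, for large $n$, every such $\nu$ has $|\lambda_k(\nu)/n-x_k|>2\varepsilon$ for some $k\le4$. Let $E=\{\max_{k\le4}|\varphi_k/n-x_k|\le\varepsilon\}$. The Poisson Chernoff bound gives $Q_\nu(E)\le e^{-cn}$ uniformly in $\nu$, while $P_p(E)\to1$. The claim follows from $\mathrm{KL}(P_p\|Q)\ge P_p(E)\log(1/Q(E))-\log2$. ∎

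### 2.3 Dependent features

Independence between features cannot be dropped from Definition 1.

**Proposition 2.4.** *Consider the sources under which the objects independently draw pairs of features from an unknown distribution on pairs. Their worst-case minimax regret is at least $(1-o(1))n\log n$.*

*Proof.* With $v=\lceil n/\log n\rceil$, there are at least $\binom{v(v-1)/2}{n}/v!=e^{(1-o(1))n\log n}$ nonisomorphic graphs with $v$ vertices and $n$ edges. Under the uniform distribution on the edges of one such graph, each edge is drawn exactly once with probability $n!/n^n\ge e^{-n}$. Nonisomorphic graphs give disjoint sets of allocations in this way. Shtarkov's identity completes the proof. ∎

## 3 Upper and lower bounds

The four propositions of this section are proved in Section 5.

### 3.1 Reduction to a Poisson number of features

Let $M=\lfloor2\gamma^2n^3\rfloor$. Let $\mathcal N$ be the set of measures $\sum_{i=1}^M\delta_{p_i}$ with $p_i\in[0,1]$ and $\sum_ip_i\le\gamma$.

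**Proposition 3.1.** *For every profile with $T\le\gamma n$, there is $\nu\in\mathcal N$ such that $P^*(\varphi)\le e^{C\Delta}Q_\nu(\varphi)$.*

Related comparisons for profile maximum likelihood appear in [3], with a loss governed by the number of distinct counts. Here we need the loss $\Delta$, which is negligible in both ranges of Theorem 2.2.

### 3.2 Covering the Poisson priors

**Proposition 3.2.** *There is a set $\mathcal C_{n,\gamma}$ of at most $e^{C\Psi}$ finite measures such that every $\nu\in\mathcal N$ satisfies $Q_\nu\le e^{C\Psi}Q_{\nu'}$ for some $\nu'\in\mathcal C_{n,\gamma}$.*

Let $\mathrm{Poi}_\lambda$ be the product Poisson law with mean vector $\lambda$. For a set $\mathcal A$ of mean vectors, put
$$S(\mathcal A)=\sum_\varphi\sup_{\lambda\in\mathcal A}\mathrm{Poi}_\lambda(\varphi).$$
We apply $S$ to sets of measures through $\nu\mapsto\lambda(\nu)$. The Poisson mass function gives
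$$\mathrm{Poi}_\lambda\le e^{\sum_k(\lambda'_k-\lambda_k)}\,\mathrm{Poi}_{\lambda'}\qquad\text{if }\lambda\le\lambda'.\tag{3.1}$$
Moreover,
$$S(\mathcal A\cup\mathcal B)\le S(\mathcal A)+S(\mathcal B),\qquad S(\mathcal A+\mathcal B)\le S(\mathcal A)S(\mathcal B),\tag{3.2}$$
where the second inequality holds because adding means convolves the laws.

**Proposition 3.3.** *If $L\to\infty$ and $L/n\to0$, then $\log S(\mathcal N)\le(\frac13+o(1))\sqrt nL^{3/2}$.*

### 3.3 Lower bounds

For $1\le j\le n-1$, let $\rho_j=\prod_{i=1}^j(n-i)/(n-1+i)$. From $\log(1+x)\le x$ and $\rho_j\ge\rho_{n-1}=\binom{2n-2}{n-1}^{-1}$, we obtain
$$-\log\rho_j\le\min\Bigl\{\frac{j^2}{n-j},\ n\log4\Bigr\}.\tag{3.3}$$

**Proposition 3.4.** *The following bounds hold.*

*(a) $\bar R\ge\log(1+\lfloor\gamma\rfloor)$.*

*(b) If $\gamma\le\sqrt n$, then $\bar R\ge\frac12\lfloor(\gamma n)^{1/3}/4\rfloor$.*

*(c) For every integer $1\le J\le n-1$,*
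$$\bar R\ge\frac12\sum_{j=1}^J\log\frac{\gamma\rho_j}{128\pi eJ}.$$

## 4 Application to universal prediction

### 4.1 Prior and regret

Draw independent positive integers $n'$ and $g$, each taking the value $j$ with probability $1/(j(j+1))$. Draw $\nu$ uniformly from $\mathcal C_{n',g}$, and generate the allocation from $Q_\nu$. Denote the resulting law by $Q^\circ$. It is exchangeable, is defined consistently for all $n$, and has finitely many features almost surely.

**Theorem 4.1.** *For every $n$ and every profile, with $g=\max\{1,\lceil T/n\rceil\}$,*
$$\log\frac{P^*(\varphi)}{Q^\circ(\varphi)}\le C\Psi(n,g).$$
*Moreover, $\log(P_p/Q^\circ)\le C\Psi(n,\gamma)$ for every $\gamma\ge1$ and $p\in\mathcal P_\gamma$.*

*Proof.* Propositions 3.1 and 3.2 give $\nu'\in\mathcal C_{n,g}$ with $P^*(\varphi)\le e^{C\Psi(n,g)}Q_{\nu'}(\varphi)$. The prior weight of $\nu'$ is at least $e^{-C\Psi(n,g)}$. This proves the first claim. It also proves the second when $T\le4\gamma n$, because then $g\le5\gamma$.

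For $z>0$, let $p_i^{(z)}=zp_i/(1-p_i+zp_i)$. Then
$$P_{p^{(z)}}(\varphi)=z^T\prod_i(1-p_i+zp_i)^{-n}\,P_p(\varphi).\tag{4.1}$$
If $T>4\gamma n$ and $p\in\mathcal P_\gamma$, taking $z=2$ and applying the first claim gives
$$P_p(\varphi)\le2^{-T}e^{\gamma n}P^*(\varphi)\le e^{-T/3+CT^{1/3}}Q^\circ(\varphi)\le CQ^\circ(\varphi).\tag{4.2}$$
This finishes the proof. ∎

### 4.2 Proof of Theorem 2.1

Theorem 4.1 gives the upper bound. Parts (a) and (b) of Proposition 3.4 give the lower bound for $\gamma\le\sqrt n$. Monotonicity in $\gamma$ extends it to $L\le L_0$, for any fixed $L_0$. Part (a) also covers $n=1$.

For $n\ge2$ and $L>L_0$, apply part (c) with $J=\lfloor\min(\sqrt{nL},n)/2\rfloor$. By (3.3), each summand is at least $L/2-\frac12\log L-C$. For large $L_0$, it follows that $\bar R\ge cJL\ge c\Psi$. The final assertion follows from the formula for $\Psi$. ∎

### 4.3 Proof of Theorem 2.2

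In case (a), take $J=\lfloor\sqrt{nL}\rfloor=o(n)$ in Proposition 3.4(c). By (3.3),
$$\bar R\ge\frac{1-o(1)}2\Bigl(JL-\frac{J^3}{3n}\Bigr)=\Bigl(\frac13-o(1)\Bigr)\sqrt nL^{3/2}.$$
In case (b), taking $J=n-1$ gives $\bar R\ge\frac12(n-1)(L-O(n))$.

For the upper bounds, (1.1) and (4.2) give $e^R\le C+\sum_{T\le4\gamma n}P^*(\varphi)$. Replacing $\gamma$ by $4\gamma$ only adds $\log4$ to $L$, so it suffices to bound $\sum_{T\le\gamma n}P^*(\varphi)$. In case (a), this sum is at most $e^{C\Delta}S(\mathcal N)$ by Proposition 3.1, and Proposition 3.3 applies. In case (b), it is at most
$$e^{C\Delta}\Bigl(\sum_{0\le j\le\gamma n}\sup_{\lambda\ge0}\frac{e^{-\lambda}\lambda^j}{j!}\Bigr)^n\le e^{C\Delta}(3\sqrt{\gamma n})^n=e^{(1/2+o(1))nL}.\qquad∎$$

## 5 Proofs for Section 3

### 5.1 Two lemmas on blocks

Given $\ell\ge1$, divide $[0,\pi\sqrt n]$ into the blocks $[b\ell,(b+1)\ell)$, $b\ge0$, with the last one truncated. For $\nu\in\mathcal N$, let $m_b$ be the mass of block $b$.

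**Lemma 5.1.** *As $\nu$ ranges over $\mathcal N$, the vector $(m_b)$ takes at most $e^{C\Delta}$ values. For each of them and every $s>0$,*
$$\sum_{b\ge0}\log(1+m_b)\le C\Delta,\qquad\sum_{b\ge1}\log^2\Bigl(1+\frac{m_b}s\Bigr)\le C\Bigl(\frac{\gamma n}{s\ell^2}\Bigr)^{1/3}.$$

*Proof.* The $m_b$ are integers, with $m_0\le M$, $b\le\pi\sqrt n$ and $\sum_bb^2m_b\le U:=\pi^2\gamma n/\ell^2$. For any $\beta>0$, the number of vectors satisfying these constraints is at most
$$(M+1)e^{\beta U}\prod_{1\le b\le\pi\sqrt n}(1-e^{-\beta b^2})^{-1}\le(M+1)e^{\beta U}\prod_{1\le b\le\pi\sqrt n}\Bigl(1+\frac1{\beta b^2}\Bigr).$$
Take $\beta=(\gamma n)^{-2/3}$ if $L\le1$, and $\beta=e^{-L}/n$ otherwise. In the latter case, each factor of the last product is at most $e^L(1+n/b^2)$. Since $\sum_{b\ge1}\log(1+x/b^2)\le\pi\sqrt x$, the count is at most $e^{C\Delta}$. Decreasing coordinates preserves the constraints, so $\prod_b(1+m_b)$ is at most this count.

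For the last claim, put $N=(U/s)^{1/3}$ and $z_b=b^2m_b/(sN^2)$. Then $\sum z_b\le N$ and $1+m_b/s\le\max(1,N/b)^2(1+z_b)$. As $\log^2(1+z)\le z$, the sum is at most $8\sum_{b\le N}\log^2(N/b)+2N\le18N$. ∎

The next lemma uses moment matching, as in entropy bounds for normal mixtures [11].

**Lemma 5.2.** *Let $I\subset[0,\pi\sqrt n]$ be an interval of length at most $\ell$, where $\ell\ge1$, and let $m\ge1$. There are a probability measure $\eta$ and a partition of the measures on $I$ of mass at most $m$ into at most $\exp\{C(\ell^2+\log m)^2\}$ classes, such that within each class*
$$|\lambda_k(\nu)-\lambda_k(\nu')|\le\lambda_k(\eta)\qquad\text{for all }k.$$
*In particular, $\lambda(\nu)\le\lambda(\nu'+\eta)$, and the total excess is at most $2$.*

*Proof.* First let $t_-\le t\le t_+\le t_-+1$, with all three points in $(0,\pi\sqrt n)$. Interpolating the log odds gives, for some $s\in[0,1]$,
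$$f_k(t)=\frac{f_k(t_-)^sf_k(t_+)^{1-s}}{\sum_jf_j(t_-)^sf_j(t_+)^{1-s}}.$$
The denominator is at least $\sum_j\min\{f_j(t_-),f_j(t_+)\}$. This is at least half the squared affinity, which exceeds $1/3$ by (1.2). Hence
$$f_k(t)\le3\max\{f_k(t_-),f_k(t_+)\},$$
and the inequality extends to the endpoints by continuity.

Let $t_0$ be the midpoint of $I$, and let $I'=[t_0-2\ell,t_0+2\ell]\cap[0,\pi\sqrt n]$. Let $\eta$ be uniform on a grid of at most $4\ell+2$ points that includes the endpoints of $I'$ and has spacing at most one. Then $\sup_{I'}f_k\le18\ell\,\lambda_k(\eta)$.

The function $f_k$ is entire. The identities $|\sin(x+iy)|^2=\sin^2x+\sinh^2y$ and $|\cos(x+iy)|^2=\cos^2x+\sinh^2y$ give
$$|f_k(t+iy)|=\cosh^n(y/\sqrt n)\,f_k(t'),\qquad t'=\sqrt n\arccos\frac{\cos(t/\sqrt n)}{\cosh(y/\sqrt n)}.$$
Differentiation shows that $t'$ is 1-Lipschitz in each of $t$ and $y$. Thus $t'\in I'$ whenever $|t+iy-t_0|\le\ell$. On this disc, $|f_k|\le G\lambda_k(\eta)$ with $G=18\ell e^{\ell^2/2}$. Cauchy's estimate yields
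$$|\lambda_k(\nu)-\lambda_k(\nu')|\le G\lambda_k(\eta)\sum_{j\ge0}|\mu_j(\nu)-\mu_j(\nu')|,\qquad\mu_j(\nu)=\int\Bigl(\frac{t-t_0}\ell\Bigr)^jd\nu.$$

We have $|\mu_j|\le m2^{-j}$. Put $J=\lceil\log_2(8Gm)\rceil$, and classify $\nu$ by the integers $\lfloor2GJ\mu_j(\nu)\rfloor$, $0\le j<J$. Within a class, the last sum is at most $1/G$. There are at most $(4GJm+2)^J$ classes, as required. ∎

### 5.2 Proof of Proposition 3.1

*Step 1: reduction to $M$ frequencies.* Let $P_p(\varphi)>0$ and $\varepsilon=1/(2\gamma n^2)$. Independently replace each $p_i<\varepsilon$ by $\varepsilon$ with probability $p_i/\varepsilon$, and by zero otherwise. The resulting sequence $p'$ has finite support almost surely. For $k\ge1$, we have $\mathsf E\,b_k(p_i')\ge(1-\varepsilon)^nb_k(p_i)$. Convexity gives $\mathsf E\,b_0(p_i')\ge b_0(p_i)$. At most $T$ features are observed, so
$$\mathsf E\,P_{p'}(\varphi)\ge(1-\varepsilon)^{nT}P_p(\varphi)\ge P_p(\varphi)/2.$$

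Fix a finitely supported realization attaining this bound and discard its zeros. Delete entries for as long as a deletion increases the probability of $\varphi$. At the end, each remaining feature is unobserved with conditional probability at most $b_0(p_i')\le1-\varepsilon$, given $\varphi$. Hence at most $T/\varepsilon\le2\gamma^2n^3$ entries remain.

It follows that $P^*(\varphi)\le2P_p(\varphi)$, where from now on $p$ maximizes $P_p(\varphi)$ over $[0,1]^M$. Differentiating (4.1) at $z=1$ gives $\sum_ip_i=T/n$. Thus $\nu=\sum_i\delta_{p_i}$ belongs to $\mathcal N$.

*Step 2: a permanent bound.* List the observed counts, padded with $\varphi_0$ zeros, as $k_1,\dots,k_M$. Put $A_{ij}=b_{k_j}(p_i)$ and $\lambda_k=\lambda_k(\nu)$ for $0\le k\le n$. Then
$$P_p(\varphi)=\frac{\operatorname{per}A}{\prod_{k=0}^n\varphi_k!},\qquad\sum_{k=0}^n\lambda_k=M.$$

We use the random-order entropy argument of [17], in the weighted form of [4]. Draw a permutation $\sigma$ with probability proportional to $\prod_jA_{\sigma(j)j}$, so that
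$$\log\operatorname{per}A=H(\sigma)+\mathsf E\sum_j\log A_{\sigma(j)j}.$$
Reveal the values $\sigma(j)$ in decreasing order of independent uniform variables $U_j$. The chain rule and Gibbs' inequality give
$$\log\operatorname{per}A\le\sum_j\mathsf E\log\sum_{l:U_l\le U_j}A_{\sigma(l)j}.$$

Let $\kappa_i=k_{\sigma^{-1}(i)}$ and $a_i=b_{\kappa_i}(p_i)/\lambda_{\kappa_i}$. Apply Jensen's inequality conditionally on $\sigma$ and $U_j$, and use
$$\int_0^1\log(a+u(1-a))\,du=-1+\frac{a\log(1/a)}{1-a}\le-1+a\log\frac ea.$$
We obtain $\operatorname{per}A\le e^{X-M}\prod_k\lambda_k^{\varphi_k}$, where $X=\mathsf E\sum_ia_i\log(e/a_i)$. The Poisson factor for $k=0$ is at most one, so
$$P_p(\varphi)\le e^XQ_\nu(\varphi).$$

*Step 3: bounding $X$.* Replacing $p_i$ by $q$ cannot increase the permanent. Therefore
$$\mathsf E\,\frac{b_{\kappa_i}(q)}{b_{\kappa_i}(p_i)}\le1\qquad\text{for all }q\in[0,1].\tag{5.1}$$
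Take blocks of length one. We claim that $\sum_{i\in b}\mathsf Ea_i\le C$ for each block $b$, where $i\in b$ means that $p_i$ lies in that block.

Suppose first that the block lies in $[1,\pi\sqrt n-1]$. On it, $\theta(1-\theta)=\frac14\sin^2(t/\sqrt n)$ varies by a factor of at most four. For $i,l\in b$, choose $q$ with $\operatorname{logit}q=2\operatorname{logit}p_i-\operatorname{logit}p_l$. Then
$$\frac{b_k(p_i)^2}{b_k(p_l)}=\Bigl(1+\frac{(p_i-p_l)^2}{p_l(1-p_l)}\Bigr)^nb_k(q)\le e^4b_k(q).$$
The arithmetic–harmonic mean inequality and (5.1) give
$$\mathsf Ea_i\le\frac1{m_b^2}\sum_{l\in b}\mathsf E\frac{b_{\kappa_i}(p_i)}{b_{\kappa_i}(p_l)}\le\frac{e^4}{m_b}.$$

On any other block, either $\theta\le1/n$ throughout or $1-\theta\le1/n$ throughout. In the first case, (5.1) with $q=k/n$ gives
$$\Pr(\kappa_i=k)\le\frac{b_k(p_i)}{b_k(k/n)}\le(e/k)^k\qquad(k\ge1).$$
Since $\sum_ib_k(p_i)=\lambda_k$, we get $\sum_{i\in b}\mathsf Ea_i\le1+\sum_{k\ge1}(e/k)^k$. The second case is symmetric, and the claim follows.

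Finally, $a\log(e/a)\le a\log m+1/m$ for every $m\ge1$. Applying this with $m=m_b$ in each nonempty block gives $X\le C\sum_b\log(1+m_b)$. Lemma 5.1 completes the proof. ∎

### 5.3 Proof of Proposition 3.2

Suppose $L\le n$. Take $\ell=1$ if $L\le1$, and $\ell=\sqrt L$ otherwise. For each possible vector $(m_b)$, apply Lemma 5.2 to every nonempty block and fix a representative of each class. Let $\mathcal C_{n,\gamma}$ consist of all the resulting sums $\sum_b(\nu'_b+\eta_b)$. By Lemma 5.1 and (3.1), it suffices to show that
$$\sum_{b:m_b\ge1}(\ell^2+\log m_b)^2\le C\Psi.$$

Block zero contributes at most $C\log^2(2\gamma n)\le C\Psi$. If $L\le1$, the other blocks are bounded by Lemma 5.1 with $s=1$. If $1<L\le n$, take $s=\ell e^L$ and $x_b=\log(1+m_b/s)$. Then
$$\log(1+m_b)\le L+\log\ell+x_b,\qquad\sum_{b\ge1}x_b^2\le C\sqrt n/\ell.\tag{5.2}$$
There are at most $\pi\sqrt n/\ell$ blocks with $b\ge1$, so they contribute at most $CL^2\sqrt n/\ell=C\Psi$.

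If $L>n$, classify $\nu\in\mathcal N$ by $(\lfloor\lambda_k(\nu)\rfloor)_{k\in[n]}$. Since $\sum_kk\lambda_k\le\gamma n$, there are at most $(\gamma n+1)^n\le e^{CnL}$ classes. To one representative of each class, add $n+1$ times Lebesgue measure in $\theta$. This raises every $\lambda_k$ by one, so (3.1) applies with total excess at most $2n$. ∎

### 5.4 Proof of Proposition 3.3

A Poisson mean $\lambda$ needs to be specified only to accuracy about $\sqrt\lambda$. We bound the number of such specifications by a minor of the binomial kernel. The following determinant inequality supplies the constant.

**Lemma 5.3.** *Let $x_1<\dots<x_d$ and $y_1<\dots<y_d$ satisfy $(x_d-x_1)(y_d-y_1)\le\Lambda$, where $\Lambda>0$. Put $D=\det(e^{x_iy_j})/\prod_ie^{x_iy_i}$. Then $0<D\le1$, and for every integer $r\ge1$,*
$$\log D\le-\frac{\pi^2d^3}{6\Lambda}+\frac{5rd^2}\Lambda+\frac{2d^5}{r\Lambda^2}+d\Bigl(1+\log\Bigl(1+\frac{d^2}\Lambda\Bigr)\Bigr).$$

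*Proof.* By the Karlin–McGregor formula [13], $D$ is the probability that independent Brownian bridges from $x_i$ to $y_i$ do not meet during $[0,1]$. With standard bridges $B_i$, this event is
$$B_{i+1}(s)-B_i(s)+(1-s)(x_{i+1}-x_i)+s(y_{i+1}-y_i)>0\qquad\text{for all }i,s.$$
Its probability is nondecreasing in the gaps. It is also log-concave in the gaps, because the inequalities are jointly linear in the paths and gaps, and Gaussian measures are log-concave [8].

If $r>d$, the claimed bound is nonnegative. Otherwise, consider the $W=d-r+1$ windows of $r$ consecutive indices, and let $D_w$ be the probability that the bridges in window $w$ do not meet. Windows whose starting indices agree modulo $r$ are disjoint. Independence therefore gives $r\log D\le\sum_w\log D_w$.

Averaged over the windows, each $x$-gap is at most $(x_d-x_1)/W$ and each $y$-gap is at most $(y_d-y_1)/W$. By log-concavity and monotonicity, we may compare with equal gaps whose product is $u=\Lambda/W^2$. For equal gaps, the Vandermonde formula gives the probability $\prod_{i=1}^{r-1}(1-e^{-iu})^{r-i}$. Hence, with $h(x)=-\log(1-e^{-x})$,
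$$\log D\le-W\sum_{i=1}^{r-1}\Bigl(1-\frac ir\Bigr)h(iu)\le-W\sum_{i\ge1}h(iu)+\frac Wr\sum_{i\ge1}i\,h(iu).$$

The function $h$ is decreasing, has integral $\pi^2/6$, and is at most $\log(1+1/x)$. Consequently,
$$\sum_ih(iu)\ge\frac{\pi^2}{6u}-1-\log\Bigl(1+\frac1u\Bigr).$$
Expanding the logarithm gives
$$\sum_ii\,h(iu)=\sum_{j\ge1}\frac1{4j\sinh^2(ju/2)}\le\frac2{u^2}.$$
The lemma follows from $W\le d$ and $W^3\ge d^3-3rd^2$. ∎

**Lemma 5.4.** *Fix $A\ge40$ and $\delta\in(0,1)$, and put $B=A+3$. Suppose $L\to\infty$ and $L/n\to0$. Let $I\subset[\delta\sqrt n,(\pi-\delta)\sqrt n]$ be an interval of length $\ell=A\sqrt L$. Let $\mathcal M$ be the set of measures on $I$ of mass at most $e^{L+\sqrt L}$. Uniformly in $I$,*
$$\log S(\mathcal M)\le\Bigl(\frac B{3\pi}+7\sqrt B+o(1)\Bigr)L^2.$$

*Proof.* Constants in $O(\cdot)$ may depend on $A$ and $\delta$.

*Step 1: restricting the counts.* Let $K$ be the set of $k$ for which $\tau_k$ is within $3\sqrt L$ of $I$. For $k\notin K$, the function $f_k$ is monotone on $I$. Applying (1.3) at the endpoints of $I$ gives
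$$\sum_{k\notin K}\sup_{\nu\in\mathcal M}\lambda_k(\nu)\le4e^{L+\sqrt L-9L/4}\le1.$$
By (3.1), these coordinates contribute a factor of at most $e$ to $S(\mathcal M)$. We restrict all mean vectors to $K$ from now on.

Put $g_k=|K|f_k$. We have $|K|=O(\sqrt{nL})$, and $f_k=O(n^{-1/2})$ on $I$. Thus, for $k\in K$ and $t\in I$,
$$g_k(t)=O(\sqrt L),\qquad|(\log g_k)'(t)|=\frac{|k-n\theta(t)|}{\sqrt{n\theta(t)(1-\theta(t))}}=O(\sqrt L).\tag{5.3}$$
The derivatives of $\operatorname{logit}\theta(t)$ and $n\theta(t)$ are reciprocals. Since $L=o(n)$, each varies by a factor $1+o(1)$ on the enlarged interval. Therefore, eventually,
$$\operatorname{diam}\{\operatorname{logit}\theta(t):t\in I\}\cdot\operatorname{diam}K\le(1+o(1))A(A+6)L\le B^2L.\tag{5.4}$$

*Step 2: a partition at square-root accuracy.* Define $y_\nu(k)=L+\int g_k\,d\nu$. We partition $\mathcal M$ so that any $\nu,\nu'$ in the same part satisfy
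$$|y_\nu(k)-y_{\nu'}(k)|\le\sqrt{y_\nu(k)}\qquad(k\in K).\tag{5.5}$$

Cut $I$ into at most $\ell+1$ cells of length at most one. On each cell, let $w(t)$ be the smallest number among $1,2,4,\dots$ that is at least the $\nu$-mass of the cell. There are $e^{o(L^2)}$ possible functions $w$. Fix one, and set
$$Y_k=\max\{1,\ \sup_tw(t)g_k(t)\}.$$
A cell with $w\ge2$ has mass greater than $w/2$. Hence (5.3) gives
$$Y_k\le e^{O(\sqrt L)}y_\nu(k),\qquad Y_k\le e^{L+O(\sqrt L)}.$$
Choose $H=e^{O(\sqrt L)}$ so that $3(\ell+1)\sqrt{Y_k}/H\le\sqrt{y_\nu(k)}$ for all $k\in K$ and all $\nu$ with this $w$. Define
$$V(k,t)=\frac{Hw(t)g_k(t)}{\sqrt{Y_k}}\le e^{L/2+O(\sqrt L)}.$$
We let $t$ range over the disjoint union of the closed cells, so that maxima are attained.

Apply Gaussian elimination with complete pivoting to $V$, as in cross approximation [6]. At each step, choose a residual entry $\alpha_i$ of largest absolute value, and subtract the rank-one kernel that agrees with the residual on its row and column. Stop when all residual entries have absolute value at most one. This yields
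$$V(k,t)=\sum_{i=1}^d\alpha_iu_i(k)v_i(t)+E(k,t),\qquad|u_i|,|v_i|,|E|\le1,\quad|\alpha_i|>1.$$

The product of the first $j$ pivots is, up to sign, a $j\times j$ minor of $V$. Up to positive row and column factors, $V(k,t)$ equals $e^{k\operatorname{logit}\theta(t)}$. With its rows and columns sorted, the minor is therefore the product of its diagonal entries times a ratio $D$ as in Lemma 5.3. By (5.4), we may apply that lemma with $\Lambda=B^2L$ and $r=\lceil\sqrt B\,L\rceil$. For $j\le\min(d,\lceil BL\rceil)$, we obtain
$$0\le\sum_{i\le j}\log|\alpha_i|\le\frac{jL}2-\frac{\pi^2j^3}{6B^2L}+(7\sqrt B+o(1))L^2.$$
At $j=\lceil BL\rceil$, the right side is negative because $B\ge43$. Thus $d<\lceil BL\rceil$. The first two terms have their maximum at $j=BL/\pi$, so
$$\sum_{i\le d}\log|\alpha_i|\le\Bigl(\frac B{3\pi}+7\sqrt B+o(1)\Bigr)L^2.\tag{5.6}$$

The measure $\tilde\nu=\nu/w$ has mass at most $\ell+1$. Classify $\nu$ by the integers
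$$\Bigl\lfloor\frac{d\,\alpha_i}{\ell+1}\int v_i\,d\tilde\nu\Bigr\rfloor,\qquad i\in[d].$$
Within a part, $\int V(k,t)\,d\tilde\nu=H(y_\nu(k)-L)/\sqrt{Y_k}$ varies by at most $3(\ell+1)$. This proves (5.5). There are at most $(4d)^d\prod_i|\alpha_i|$ parts for each $w$. The logarithm of the total number of parts therefore satisfies the bound in (5.6).

*Step 3: each part has $\log S=o(L^2)$.* Intersect a part with the classes of Lemma 5.2, and choose a representative of each nonempty intersection. Let $\mathcal Y$ be the set of vectors $y_\nu/|K|$ for these representatives. Then $|\mathcal Y|\le e^{O(L^2)}$.

Every mean vector in the part is dominated by an element of $\mathcal Y+\lambda(\eta)$, with total excess at most $L+2$. A singleton has $S=1$, so (3.1) and (3.2) show that the part has $S\le e^{L+2}S(\mathcal Y)$.

Fix $y_0/|K|\in\mathcal Y$. For $y/|K|\in\mathcal Y$, let $X_y$ be the likelihood ratio of $\mathrm{Poi}_{y/|K|}$ to $\mathrm{Poi}_{y_0/|K|}$. Put $h_k=y(k)/y_0(k)-1$ and $a=\sqrt L$. By (5.5), $y_0(k)h_k^2\le1$ and $|ah_k|\le1$. Under the reference law,
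$$\log\mathsf EX_y^a=\frac1{|K|}\sum_{k\in K}y_0(k)\{(1+h_k)^a-1-ah_k\}\le a^2.$$
Consequently,
$$S(\mathcal Y)=\mathsf E\max_yX_y\le(|\mathcal Y|e^{a^2})^{1/a}=e^{O(L^{3/2})}.$$
Summing over the parts proves the lemma. ∎

We now prove Proposition 3.3. Use blocks of length $\ell=A\sqrt L$. By Lemma 5.1 and (3.2), fixing $(m_b)$ costs at most $C\Delta=o(\sqrt nL^{3/2})$ in $\log S(\mathcal N)$, after which we may add the contributions of the blocks.

Call a block *regular* if it lies in $[\delta\sqrt n,(\pi-\delta)\sqrt n]$ and has $m_b\le e^{L+\sqrt L}$. There are at most $\pi\sqrt n/\ell$ regular blocks, and Lemma 5.4 applies to each.

The bounds (5.2) also hold for this $\ell$. A block with $m_b>e^{L+\sqrt L}$ has $x_b\ge\sqrt L/2$ for large $L$. Hence there are at most $(2\delta+o(1))\sqrt n/\ell$ irregular blocks. By Lemma 5.2 and (3.1), an irregular block with $b\ge1$ contributes at most $C(A^4L^2+x_b^2)$. Block zero contributes $O((L+\log n)^2)=o(\sqrt nL^{3/2})$. Altogether,
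$$\limsup\frac{\log S(\mathcal N)}{\sqrt nL^{3/2}}\le\frac{A+3}{3A}+\frac{7\pi\sqrt{A+3}}A+CA^3\delta.$$
Let $\delta\to0$, and then let $A\to\infty$. ∎

### 5.5 Proof of Proposition 3.4

Suppose that, given a random parameter $a$, the law of $Z$ is a mixture of laws $P_p$ with $p\in\mathcal P_\gamma$. Convexity of the KL divergence then gives $\bar R\ge I(a;Z)$. We use this in all three parts.

*(a)* The sources with $0,1,\dots,\lfloor\gamma\rfloor$ frequencies equal to one are mutually singular. Take the uniform prior on them.

*(b)* We encode bits by separated frequencies, as in the lower bounds for partitions [2]. Let $J=\lfloor(\gamma n)^{1/3}/4\rfloor$. For each $j\in[J]$, independently include the frequency $\theta(10j)$ with probability $1/2$. This is admissible, since $10J\le\pi\sqrt n$ and the frequencies sum to at most $25J^3/n\le\gamma$.

Declare bit $j$ present if some observed count $k$ has $|\tau_k-10j|<5$. By (1.3), an included feature misses its window with probability less than $0.004$. Each miss causes at most two errors, so the average bit error probability is less than $0.01$. Fano's inequality for the independent bits gives $I(a;Z)\ge J/2$.

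*(c)* Let $\mu=\mathrm{Beta}(1/2,1/2)$. Its orthonormal polynomials of degree $j\ge1$ are $e_j(\theta)=\sqrt2\cos j\omega$, where $\theta=(1-\cos\omega)/2$. Put $g_a=\sum_{j=1}^Ja_je_j$. Let $\mathcal A$ be the set of $a\in\mathbb R^J$ for which $|g_a|\le1/2$ at the $8J$ angles $\omega=2\pi l/(8J)$.

Bernstein's inequality $\|\partial_\omega g_a\|_\infty\le J\|g_a\|_\infty$ gives $\|g_a\|_\infty\le1$ on $\mathcal A$. Evaluation at these angles is $\sqrt{8J}$ times an isometry. Vaaler's theorem [22] states that every central section of a centred unit cube has volume at least one. Therefore
$$\operatorname{vol}(\mathcal A)\ge(8J)^{-J/2}.$$
Draw $a$ uniformly from $\mathcal A$, and set
$$\nu_a(d\theta)=\frac\gamma{2\theta}\bigl(1+g_a(\theta)\bigr)\mu(d\theta).$$

To estimate $a$, we use the beta–binomial diagonalization of [10]. Let $\theta\sim\mu$ and $\kappa\mid\theta\sim\mathrm{Binomial}(n-1,\theta)$. The operator $f\mapsto\mathsf E[\,\mathsf E[f(\theta)\mid\kappa]\mid\theta\,]$ is self-adjoint on $L^2(\mu)$. Since
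$$\mathsf E[\theta^j\mid\kappa]=\prod_{i=1}^j\frac{\kappa+i-1/2}{n-1+i},$$
it maps $\theta^j$ to a polynomial of degree $j$ with leading coefficient $\rho_j$. Hence $e_j$ is an eigenfunction with eigenvalue $\rho_j$. For $q_j(\kappa)=\mathsf E[e_j(\theta)\mid\kappa]$, it follows that
$$\mathsf E[q_j(\kappa)\mid\theta]=\rho_je_j(\theta),\qquad\mathsf Eq_j(\kappa)^2=\rho_j.$$

Define
$$\hat a_j=\frac2{\gamma\rho_j}\sum_{k=1}^n\frac kn\,\varphi_k\,q_j(k-1).$$
The quantity $kb_k(\theta)/(n\theta)$ is the $\mathrm{Binomial}(n-1,\theta)$ probability of $k-1$. Thus $\hat a_j$ is unbiased under $Q_{\nu_a}$. The $\varphi_k$ are independent Poisson variables, and the bounds $(k/n)^2\le k/n$ and $1+g_a\le2$ give $\operatorname{Var}(\hat a_j)\le4/(\gamma\rho_j)$.

For each $a$, the Poisson frequencies have expected sum $\gamma/2$. Condition them on having sum at most $\gamma$, an event of probability at least $1/2$. The resulting law of $Z$ is a mixture over $\mathcal P_\gamma$, and under it
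$$\mathsf E(\hat a_j-a_j)^2\le\frac8{\gamma\rho_j}.$$
Since the Gaussian law maximizes entropy for a given second moment,
$$I(a;Z)\ge\log\operatorname{vol}(\mathcal A)-\frac12\sum_{j=1}^J\log\frac{16\pi e}{\gamma\rho_j}\ge\frac12\sum_{j=1}^J\log\frac{\gamma\rho_j}{128\pi eJ}.\qquad∎$$

## 6 Conclusion

We have determined the order of the minimax regret of feature frequency models for all $n$ and $\gamma\ge1$. Vanishing regret per object is possible exactly when $\log\gamma=o(n^{1/3})$. One mixture of completely random measure priors [14] with finitely many atoms attains the optimal order, while no hyperprior on the standard IBPs does. Our results do not identify the leading constant when $\gamma=O(\sqrt n)$ or when $\log\gamma$ is of order $n$. The prior is defined through coverings, and we do not give an efficient algorithm for its predictions.
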